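# DUALITY AT PARETO MAXIMA OF CONCAVE PROGRAMS WITH POLYHEDRAL FLATS

Claude

*Autonomous unpublished manuscript*

We study linear Lagrange multipliers at Pareto maximal solutions which need not be proper. Section 1 introduces concave operators with polyhedral flats. In Section 2 we prove that a program with finitely many such objectives and polyhedral constraints has a linear multiplier, not necessarily nonnegative, at every Pareto maximal solution. A second theorem treats nonlinear constraints in general ordered spaces, under polyhedrality and finiteness conditions on the maximizers of a scalar Lagrangian. In Section 3 we consider at least two differentiable objectives on an open convex subset of $R^d$, ordered componentwise. For these, polyhedral flats are also necessary if multipliers are to exist for all linear perturbations and all affine constraints.

## 0. INTRODUCTION

Tran Quoc Chien [1] proved that, under Slater's condition, a Pareto maximal value of a concave program is attained in the Lagrange dual in two cases: when the solution is proper, and when the objective is strictly concave. Many simple programs belong to neither case. An example with one quadratic objective, one linear objective and one linear constraint is given in Section 2.

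The related literature falls into two groups. The first keeps linear multipliers and restricts the solutions or the data. It treats proper solutions (Tanino, Sawaragi [2], Brumelle [3], Jahn [4], Boţ, Grad, Wanka [5]), weak solutions (Dinh, Long [6]), and linear programs, where all Pareto solutions are proper (Gale, Kuhn, Tucker [7], Isermann [8], Boţ, Grad, Wanka [9]).

The second group changes the multiplier or the order. García-Castaño and Melguizo Padial [10] reach all Pareto solutions under Slater's condition, in normed spaces, with set-valued multipliers. Martínez-Legaz [11] and Hu, Wang [12] use the lexicographic order.

Here the multiplier remains one linear operator and the order remains the given one. Strict concavity says that the convex sets on which a scalarized objective is affine are single points. We ask only that such sets, called flats, be contained in polyhedral ones. For finitely many objectives this covers all concave quadratic, analytic and piecewise affine functions, and finite sums of concave functions of single linear forms.

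For such objectives and polyhedral constraints, Theorem 2.2 gives duality at every Pareto maximal solution, without Slater's condition. Theorem 2.3 admits nonlinear constraints which are polyhedral on the set of maximizers of a scalar Lagrangian. It contains the strictly concave case of [1], for the dual over all nonnegative operators. As in [7, 8], our multipliers may have negative entries. Theorem 3.1 shows, for differentiable objectives ordered componentwise, exactly when this freedom is needed and that the condition on flats cannot be weakened. We know of no earlier result of this kind for nonlinear programs.

The proof separates repeatedly on smaller and smaller faces. This idea comes from lexicographic separation [11], facial reduction (Borwein, Wolkowicz [13]) and sequential weighting (Che, Kim, Kojima, Ryan [14]). Our condition on flats extends Rockafellar's faithful convexity [15]. What we add is that under this condition all the separations can be assembled into a single operator.

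## 1. NOTATIONS AND PRELIMINARIES

Let $X,Y,Z$ be real vector spaces. A star denotes the algebraic dual, and cor and lin denote the core and the linear access, as in [1]. The space $Y$ is ordered by a convex cone $Y_+$ with

$$Y_+\cap(-Y_+)=\{0\},\qquad \operatorname{lin}Y_+=Y_+,\qquad \operatorname{cor}Y_+\ne\emptyset .$$

We fix $e\in\operatorname{cor}Y_+$ and put $Y_+^0=Y_+\setminus\{0\}$. The space $Z$ is ordered by a convex cone $Z_+\ni0$. Both orders are written $\leqq$, and $Y_+^*,Z_+^*$ are the cones of nonnegative functionals.

If $y\notin Y_+$, then $y+\varepsilon e\notin Y_+$ for some $\varepsilon>0$, and separation gives $\eta\in Y_+^*$ with $\eta(y)<0$. Thus $Y_+^*$ separates points. Consequently:

(1.1) every linear functional on a finite-dimensional subspace of $Y$ is the restriction of a difference of two elements of $Y_+^*$.

Let $D\subset D'\subset X$ be nonempty convex sets, with $D'$ equal to its intrinsic core. Let $F:D'\to Y$ and $G:D'\to Z$ be concave. We consider the program

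$$\text{(P)}\qquad F(x)\to\max,\qquad x\in M=\{x\in D\mid G(x)\geqq0\}.$$

A point $x^*\in M$ is a *Pareto maximal solution* if $F(x)-F(x^*)\notin Y_+^0$ for all $x\in M$. It is *proper* if it maximizes $\eta F$ on $M$ for some $\eta$ positive on $Y_+^0$. We put $Q=F(M)-Y_+$. *Slater's condition* means that $G(\bar x)\in\operatorname{cor}Z_+$ for some $\bar x\in D$. We recall the scalar multiplier theorem (see [16], and compare [1, Lemma 2.1]).

**Theorem 1.1.** Let Slater's condition hold, let $\eta\in Y_+^*$, and let $\eta F\le\alpha$ on $M$. Then $\eta F+\xi G\le\alpha$ on $D$ for some $\xi\in Z_+^*$.

We call $(\eta,\xi)\in Y_+^*\times Z_+^*$ a *Kuhn-Tucker pair* at $x^*\in M$ if $\eta(e)=1$ and

$$\eta F(x)+\xi G(x)\le\eta F(x^*)\qquad\forall x\in D. \tag{1.2}$$

Then $\xi G(x^*)=0$. Under Slater's condition every Pareto maximal solution has such a pair: separate $F(x^*)$ from $\operatorname{cor}Q$ and apply Theorem 1.1.

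For a convex set $A$ and $x\in A$, let $K(A,x)=\bigcup_{t>0}t(A-x)$ be the admissible cone. We say that $A$ is *polyhedral at* $x$ if

$$K(A,x)=\{u\in U\mid a_1(u)\ge0,\dots,a_k(u)\ge0\}$$

for a subspace $U$ and finitely many linear functionals $a_i$. This property is preserved by finite intersections and by affine preimages. Affine subspaces, closed half-spaces and $D'$ have it at each of their points.

A *face* of $Y_+$ is a convex subcone $E\ni 0$ such that $0\leqq u\leqq v\in E$ implies $u\in E$. The *defects* of $F$ on a convex set $S\subset D'$ are the vectors

$$F(\lambda x+(1-\lambda)x')-\lambda F(x)-(1-\lambda)F(x')\in Y_+\qquad(x,x'\in S,\ 0<\lambda<1).$$

We call $S$ an *$E$-flat* if all of them lie in $E$.

**Definition.** Let $x^*\in A\subset D'$. The operator $F$ has *polyhedral flats in $A$ at $x^*$* if, for every face $E$, each $E$-flat $S$ with $x^*\in S\subset A$ is contained in an $E$-flat which is polyhedral at $x^*$. We omit $A$ when $A=D'$.

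The face $E=Y_+$ imposes no condition. For a real function, therefore, only the convex sets on which it is affine matter, and we call them simply *flats*.

**Proposition 1.1.** The operator $F$ has polyhedral flats at every point in each of the following cases.

(a) $F$ is strictly concave, i.e. its defects with $x\ne x'$ lie in $\operatorname{cor}Y_+$.

(b) $\dim Y<\infty$ and $F$ is real-analytic along every line.

(c) $Y_+=R^n_+$ and each component of $F$ has polyhedral flats at every point.

(d) $Y=R$ and $F$ is a function of one real variable, the negative of a Euclidean norm, or a minimum of finitely many affine functions.

For real concave functions the property is preserved by sums and by affine substitutions.

*Proof.* In (a), an $E$-flat with $E\ne Y_+$ has at most one point.

In (b), we have $E=Y_+\cap\operatorname{span}E$, so $S$ is an $E$-flat exactly when $F$ is affine on $S$ modulo $\operatorname{span}E$. If $S$ is not a single point, every point of its affine hull lies on a line through two points of $S$. By analyticity, $D'\cap\operatorname{aff}S$ is then an $E$-flat.

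In (c), intersect polyhedral flats of those components whose coordinates vanish on $E$.

In the first two cases of (d), flats have dimension at most one. In the third, $F$ factors through a finite-dimensional space. An affine piece which is active at a relative interior point of the image of a flat is active on the whole flat, and the set where it is active is polyhedral.

Finally, a flat of a sum is a flat of each summand, so one may intersect. For affine substitutions one takes preimages. □

The next lemma is the multiplier rule for polyhedral constraints, in a form which requires concavity only on the constraint set.

**Lemma 1.1.** Let $0\in\operatorname{cor}D'$ and let $V$ be a vector space. Let $\Lambda\subset D'\times V$ be a convex set which contains the origin and is polyhedral there. Let $\varphi=\varphi_1-\varphi_2$, where $\varphi_1,\varphi_2$ are real concave functions on $D'\times V$ vanishing at the origin. Suppose that $\varphi$ is concave on $\Lambda$ and that $\varphi(x,0)\le0$ whenever $(x,0)\in\Lambda$. Then there is $\xi\in V^*$ with

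$$\varphi(x,z)+\xi(z)\le0\qquad\forall(x,z)\in\Lambda .$$

*Proof.* The directional derivatives $p_1,p_2$ of $\varphi_1,\varphi_2$ at the origin are finite and superlinear on $X\times V$. Put $p=p_1-p_2$, $K=K(\Lambda,0)$ and $K_0=K\cap(X\times\{0\})$. Then $p$ is superlinear on $K$, $\varphi\le p$ on $\Lambda$, and $p\le0$ on $K_0$.

The function $\sigma(w)=-p_1(-w)-p_2(w)$ is sublinear, and $p(k)-p(k')\le\sigma(k-k')$ for all $k,k'$. Hence

$$\tau(w)=\inf\{\sigma(w+k-k')-p(k)\mid k\in K,\ k'\in K_0\}\ge-\sigma(-w),$$

so $\tau$ is finite and sublinear. By the Hahn-Banach theorem there is a linear $\ell\le\tau$. We have $\tau(-k)\le-p(k)$ for $k\in K$ and $\tau(k')\le0$ for $k'\in K_0$. Therefore $\ell\ge p$ on $K$ and $\ell\le0$ on $K_0$.

Write $K=\{w\in U\mid a_i(w)\ge0\ \forall i\}$. By Farkas' lemma there are $\mu_i\ge0$ such that $\ell+\sum\mu_ia_i$ vanishes on $U\cap(X\times\{0\})$. On $U$ this functional thus depends only on $z$, and it equals $-\xi(z)$ for some $\xi\in V^*$. On $\Lambda\subset K$ we obtain $\varphi\le\ell\le-\xi$. □

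The following fact is essentially due to Klee [17]. We include a proof.

**Lemma 1.2.** Let $C\subset R^d$ be convex. If $K(C,x)$ is closed for every $x\in C$, then $C$ is polyhedral at each of its points.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Put $T=K(C,x)$. For $v\in T$ and small $t>0$, the cone $K(T,v)=T+Rv=K(C,x+tv)$ is closed.

Intersect $T$ with a complement of its lineality space. If the resulting pointed cone is $\{0\}$, we are done. Otherwise it has a compact base $B$ in a hyperplane, and all admissible cones of $B$ are closed. By induction they are polyhedral, so $B$ coincides with $y+K(B,y)$ near each $y\in B$. Hence $y$ has a neighbourhood containing no extreme point of $B$ other than possibly $y$. By compactness $B$ is a polytope, and so $T$ is polyhedral. □

## 2. DUALITY

Put

$$\Omega=\{(x,z)\mid x\in D,\ z\leqq G(x)\}.$$

For a linear operator $L:Z\to Y$ define

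$$v(L)=\{y\in Y\mid F(x)+Lz-y\notin Y_+^0\quad\forall(x,z)\in\Omega\}. \tag{2.1}$$

If $L$ is nonnegative, it suffices to test $z=G(x)$, so $v(L)$ is the set $v_F(L)$ of [1]. The dual program is

$$\text{(D)}\qquad H=\bigcup_L v(L)\to\min ,$$

where $L$ runs over all linear operators. We call $L$ a *multiplier* at $x^*\in M$ if $F(x^*)\in v(L)$. Taking $z=0$ in (2.1) gives the following.

**Theorem 2.1.** (Weak Duality Principle.) If $x\in M$ and $y\in H$, then $F(x)-y\notin Y_+^0$. In particular, if $L$ is a multiplier at $x^*$, then $x^*$ is a Pareto maximal solution of (P) and $F(x^*)$ is a Pareto minimal of $H$.

Both strict duality principles below rest on one lemma.

**Lemma 2.1.** Let $0\in\operatorname{cor}D'$ and $F(0)=0$. Let $V$ be a vector space, and let $\Lambda\subset D'\times V$ be a convex set which contains the origin and is polyhedral there. Suppose that $F$ has polyhedral flats at $0$ in the projection of $\Lambda$ on $X$. Let $L_0:V\to Y$ be linear and let $W\subset Y$ be a finite-dimensional subspace such that

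$$F(x)+L_0z\in W\qquad\forall(x,z)\in\Lambda, \tag{2.2}$$

$$F(x)\notin Y_+^0\qquad\text{whenever }(x,0)\in\Lambda. \tag{2.3}$$

Then there is a linear $L:V\to Y$ such that $(L-L_0)V\subset W$ and $F(x)+Lz\notin Y_+^0$ for all $(x,z)\in\Lambda$.

*Proof.* We use induction on $\dim W$. Put $E=Y_+\cap W$. If $E=\{0\}$, take $L=L_0$. Assume now that $E\ne\{0\}$.

*Step 1: separation.* By (2.2), the defects of $F$ on the projection of $\Lambda$ lie in $E$. Hence

$$A=\{F(x)\mid(x,0)\in\Lambda\}-E$$

is a convex subset of $W$ containing $0$. By (2.3) it does not meet the convex set $E\setminus\{0\}$. So there is a nonzero $\eta\in W^*$ with $\eta\le0$ on $A$ and $\eta\ge0$ on $E$. By (1.1) we extend $\eta$ to $Y$ as a difference of two nonnegative functionals.

The function $\varphi(x,z)=\eta(F(x)+L_0z)$ is then a difference of concave functions on $D'\times V$. It is concave on $\Lambda$, because $\eta\ge0$ on $E$. Lemma 1.1 gives $\xi\in V^*$ with $\varphi(x,z)+\xi(z)\le0$ on $\Lambda$. Choose $w\in W$ with $\eta(w)=1$, and put

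$$L_1=L_0+\xi(\cdot)w,\qquad W_1=W\cap\ker\eta .$$

Then

$$\psi(x,z):=\eta(F(x)+L_1z)\le0\qquad\forall(x,z)\in\Lambda. \tag{2.4}$$

The set $\Lambda_1=\{(x,z)\in\Lambda\mid\psi(x,z)=0\}$ is convex and contains the origin, and $F(x)+L_1z\in W_1$ on $\Lambda_1$.

*Step 2: $\Lambda_1$ is polyhedral at the origin.* Consider the face

$$\hat E=\{u\in Y_+\mid u\leqq v\text{ for some }v\in Y_+\cap W_1\}.$$

The projection of $\Lambda_1$ on $X$ is an $\hat E$-flat. By assumption it lies in an $\hat E$-flat $C$ which is polyhedral at $0$. The set $\Lambda'=\Lambda\cap(C\times V)$ contains $\Lambda_1$ and is polyhedral at the origin.

The defects of $F$ on the projection of $\Lambda'$ lie in $\hat E\cap W$. Let $u\in\hat E\cap W$, with $u\leqq v\in Y_+\cap W_1$. Then $u$ and $v-u$ belong to $E$, so $0\le\eta(u)\le\eta(v)=0$. Hence $\psi$ is affine on $\Lambda'$, and it coincides there with a linear functional $\ell$. Thus $\Lambda_1=\Lambda'\cap\ker\ell$ is polyhedral at the origin.

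*Step 3: induction.* The induction hypothesis applies to $\Lambda_1,L_1,W_1$. It gives $L$ with $(L-L_1)V\subset W_1$ and $F(x)+Lz\notin Y_+^0$ on $\Lambda_1$. Clearly $(L-L_0)V\subset W$.

Suppose that $(x,z)\in\Lambda$ and $y=F(x)+Lz\in Y_+^0$. Then $y\in E$, so $\psi(x,z)=\eta(y)\ge0$. By (2.4) we get $(x,z)\in\Lambda_1$, which is a contradiction. □

In the next two proofs we translate $x^*$ to $0$, subtract $F(x^*)$ from $F$, and replace $X$ by the span of $D'$. Then $0\in\operatorname{cor}D'$ and $F(0)=0$.

**Theorem 2.2.** (Strict Duality Principle for polyhedral constraints.) Let $\dim Y<\infty$ and $x^*\in M$. Suppose that $F$ has polyhedral flats at $x^*$ and that $\Omega$ is polyhedral at $(x^*,0)$. Then $x^*$ is a Pareto maximal solution of (P) if and only if there is a multiplier at $x^*$. In that case $F(x^*)$ is a Pareto minimal of $H$.

The condition on $\Omega$ holds, in particular, if $G$ is affine, $D$ is polyhedral at $x^*$, and $Z_+$ is polyhedral at $G(x^*)$.

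*Proof.* If $x^*$ is Pareto maximal, apply Lemma 2.1 with $V=Z$, $\Lambda=\Omega$, $L_0=0$ and $W=Y$. The converse and the dual minimality follow from Theorem 2.1. For the last sentence, note that $\Omega$ is the intersection of $D\times Z$ with the preimage of $Z_+$ under $(x,z)\mapsto G(x)-z$. □

**Theorem 2.3.** (Strict Duality Principle for nonlinear constraints.) Let $X,Y,Z$ be of arbitrary dimension. Let $x^*$ be a Pareto maximal solution with a Kuhn-Tucker pair $(\eta,\xi)$, and let $C$ be the set of $x\in D$ for which (1.2) is an equality. Suppose that:

(a) $C$ is polyhedral at $x^*$, and $F$ has polyhedral flats in $C$ at $x^*$;

(b) the space $W=\operatorname{span}\{F(x)-F(x^*)+\xi G(x)\,e\mid x\in C\}$ has finite dimension;

(c) there are $\zeta_1,\dots,\zeta_k\in Z_+^*$, with $k\ge0$, such that each $\zeta_jG$ is affine on $C$, and $x-x^*\in K(M,x^*)$ for every $x\in C$ satisfying $\zeta_jG(x)\ge0$ for all $j$.

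Then there is a multiplier at $x^*$ of the form $L=\xi(\cdot)e+L'$, where $L'Z\subset W$.

*Proof.* The concave functions $\eta F$ and $\xi G$ have a constant sum on the convex set $C$, so both are affine there. Note also that $W\subset\ker\eta$. Put $V=R^{k+1}$, $L_0t=t_0e$ and

$$\Lambda=\{(x,t)\mid x\in C,\ t_0=\xi G(x),\ t_j\le\zeta_jG(x)\ \ (j=1,\dots,k)\}.$$

This set contains the origin and, by (a) and (c), is polyhedral there. Condition (2.2) holds by the definition of $W$.

If $(x,0)\in\Lambda$, then (c) gives $\lambda x\in M$ for some $\lambda\in(0,1)$. Since $F(\lambda x)\geqq\lambda F(x)$, Pareto maximality implies (2.3).

Let $\hat L$ be the operator given by Lemma 2.1. Put $\pi=(\xi,\zeta_1,\dots,\zeta_k)$ and $L=\hat L\pi$. Then $L$ has the stated form, and $\eta L=\xi$. Suppose that $(x,z)\in\Omega$ and $F(x)+Lz\in Y_+^0$. Applying $\eta$, we get

$$0\le\eta F(x)+\xi(z)\le\eta F(x)+\xi G(x)\le0 .$$

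Hence $x\in C$ and $\xi(z)=\xi G(x)$. Thus $(x,\pi z)\in\Lambda$, contrary to the choice of $\hat L$. □

**Remark 2.1.** If $C=\{x^*\}$, then (a)–(c) hold with $k=0$ and $W=\{0\}$, and the multiplier $\xi(\cdot)e$ is nonnegative. This happens whenever $F$ is strictly concave on $D$. So Theorem 2.3 contains [1, Theorem 2.3] for the family of all nonnegative operators.

**Corollary.** Let $\dim Y<\infty$, $Z=R^m$ and $Z_+=R^m_+$. Let $x^*$ be a Pareto maximal solution at which $D$ is polyhedral and $F,G_1,\dots,G_m$ have polyhedral flats. Suppose that some Kuhn-Tucker pair at $x^*$ has $\xi_j>0$ for every nonaffine $G_j$ with $G_j(x^*)=0$. Then there is a multiplier at $x^*$.

*Proof.* The set $C$ is a $(Y_+\cap\ker\eta)$-flat of $F$ and a flat of each $G_j$ with $\xi_j>0$. Enlarge it to flats of these maps which are polyhedral at $x^*$, and intersect them with $D$. On the intersection $\eta F+\xi G$ is affine, and $C$ is one of its level sets. This gives (a), and (b) is automatic.

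For (c), take the coordinate functionals of the constraints active at $x^*$. These constraints are affine on $C$. The other constraints stay positive on short segments issuing from $x^*$. □

The converse principle of [1] carries over to (D) with the same argument.

**Theorem 2.4.** (Converse Duality Principle.) Let Slater's condition hold and let $\operatorname{lin}Q=Q$. Then every Pareto minimal of $H$ is the value of a Pareto maximal solution of (P). If, moreover, every such solution satisfies the assumptions of Theorem 2.2 or 2.3, then the Pareto maximal values of (P) are exactly the Pareto minimals of $H$.

*Proof.* Let $y^*$ be a Pareto minimal of $H$, and suppose that $y^*-2\varepsilon e\notin Q$ for some $\varepsilon>0$. Separation and Theorem 1.1 give $\eta\in Y_+^*$ and $\xi\in Z_+^*$ with $\eta(e)=1$ and $\eta F+\xi G\le\eta(y^*)-2\varepsilon$ on $D$. Then $y^*-\varepsilon e\in v(\xi(\cdot)e)$, contrary to minimality.

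Thus $y^*\in\operatorname{lin}Q=Q$, that is, $y^*\leqq F(x^*)$ for some $x^*\in M$. Theorem 2.1 shows that equality holds and that $x^*$ is Pareto maximal. The last assertion follows from Theorems 2.1–2.3. □

**Example.** Let $D=X=Y=R^2$, with the componentwise order on $Y$, and let

$$F(x)=(-x_1-x_2^2,\ x_1+x_2),\qquad G(x)=x_1 .$$

The origin is Pareto maximal and Slater's condition holds. Differentiating (1.2) shows that every Kuhn-Tucker pair at the origin has $\eta_2=0$, so this solution is not proper. Nor is $F$ strictly concave. Nevertheless $Lz=(z,-z)$ is a multiplier: if $z\le x_1$ and the first component of $F(x)+Lz$ is nonnegative, then $z=x_1$ and $x_2=0$, so $F(x)+Lz=0$.

## 3. NECESSITY OF THE CONDITIONS

In this section $X=R^d$ with $d\ge2$, and $D=D'$ is open. Further, $Y=R^n$ with $n\ge2$, $Y_+=R^n_+$, and $F$ is differentiable. Constraint operators take values in $R^m$, ordered componentwise, with $m$ arbitrary.

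We say that $F$ has *stable duality* for a class of constraints if the following holds. For every linear $T:X\to Y$ and every $G$ in the class satisfying Slater's condition, the program with objective $F+T$ has a multiplier at each of its Pareto maximal solutions.

**Theorem 3.1.** Under the assumptions of this section:

(i) $F$ has stable duality for affine constraints if and only if every $F_i$ has polyhedral flats at every point.

(ii) $F$ has stable duality for affine constraints, with nonnegative multipliers, if and only if every $F_i$ is affine or strictly concave.

(iii) If $d\ge3$, then $F$ has stable duality for concave constraints if and only if every $F_i$ is strictly concave.

*Proof. Sufficiency.* The three conditions are unchanged by adding $T$, so we take $T=0$. Part (i) follows from Proposition 1.1(c) and Theorem 2.2. Part (iii) follows from Remark 2.1.

For (ii), let $x^*$ be Pareto maximal. Let $I$ be the set of indices of the strictly concave objectives, and let $J$ be the set of active constraints. If $I\ne\emptyset$, the system

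$$F_i'(x^*)u>0\ \ (i\in I),\qquad F_i'(x^*)u\ge0\ \ (i\notin I),\qquad G_j'(x^*)u\ge0\ \ (j\in J)$$

has no solution. Motzkin's theorem of the alternative [18] gives a Kuhn-Tucker pair with $\eta_i>0$ for some $i\in I$. Then $x^*$ is the only maximizer in (1.2), and Remark 2.1 applies. If $I=\emptyset$, Tucker's theorem of the alternative [18] gives a Kuhn-Tucker pair with all $\eta_i>0$. Then $\xi(\cdot)e$ is a multiplier by (1.2).

*Necessity.* Suppose that $F_1$ violates the condition in question. For $x\in D$, let $C(x)$ be the set on which $F_1$ agrees with its tangent affine function at $x$. This is the largest flat through $x$. It is closed in $D$, and $C(x')=C(x)$ for every $x'\in C(x)$.

In each case we shall choose a point, which we move to the origin, and put $C=C(0)$. We shall also choose a basis $u_1,\dots,u_d$ with coordinates $x_1,\dots,x_d$, linear functionals $a,g$, and constraints $G$, such that:

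- $G(0)=0$ and $G_j'(0)x=x_j$ for $j\le m$;
- $a(u_r)=0$ and $g(u_r)=1$ for some index $r$.

After adding a linear map and a constant to $F$, we may assume that

$$F(0)=0,\qquad F'(0)=(-a,g,\dots,g).$$

Then $F_1\le-a$, with equality exactly on $C$.

We first show that any multiplier $L$ at $0$ satisfies

$$\sum_{j\le m}L_{1j}x_j=a(x)\qquad\forall x\in R^d. \tag{3.1}$$

The convex cone

$$\{F'(0)x+L(G'(0)x-s)\mid x\in R^d,\ s\in R^m_+\}$$

does not meet the interior of $R^n_+$. Otherwise the points $(tx,\,G(tx)-ts)\in\Omega$ would violate (2.1) for small $t>0$. Hence there is a nonzero $\eta\geqq0$ with $\xi=\eta L\geqq0$ and $\eta F'(0)+\xi G'(0)=0$. Evaluating at $u_r$ gives $\eta_2+\dots+\eta_n+\xi_r=0$, where $\xi_r=0$ if $r>m$. So only $\eta_1$ is nonzero, and (3.1) follows.

*Case (i).* Some set $C(x)$ is not polyhedral at $x$. By Lemma 1.2 we can place the origin in it so that $K=K(C,0)$ is not closed. Take $u_1$ in the closure of $K$ but not in $K$. There is a nonzero linear $h$ with $h\le0$ on $C$ and $h(u_1)=0$. Complete the basis so that $h(u_j)>0$ for $j\ge2$. Put

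$$G(x)=(x_1,\dots,x_d),\qquad a=0,\qquad g(x)=x_1,\qquad r=1 .$$

Slater's condition holds. A feasible $x$ with $F_1(x)\ge0$ lies in $C$, so $h(x)\le0$ and $x=tu_1$ with $t\ge0$. Since $u_1\notin K$, we get $x=0$. Thus $0$ is Pareto maximal.

Let $L$ be a multiplier at $0$. By (3.1) its first row vanishes. Take $v\in K$ so close to $u_1$ that

$$c_i=g(v)+(LG(v-u_1))_i>0\qquad(i\ge2).$$

For small $t>0$, the pair $x=tv$, $z=tG(v-u_1)$ lies in $\Omega$, and $x\in C$. The first component of $F(x)+Lz$ is $0$, and the others are $tc_i+o(t)>0$. This contradicts (2.1).

*Case (ii).* Here $F_1$ is neither strictly concave nor affine, so some $C(x)$ has more than one point and differs from $D$. Since $D$ is connected, this set is not open. Place the origin at one of its non-interior points. Choose a nonzero linear $h$ with $h\le0$ on $C$, and a basis with $u_1\in C$ and $h(u_2)>0$. Put

$$G(x)=(x_1,\dots,x_d),\qquad a(x)=\sum_{j\ne2}x_j,\qquad g(x)=x_1+x_2,\qquad r=2 .$$

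Slater's condition holds. A feasible $x$ with $F_1(x)\ge0$ satisfies $a(x)=0$ and $x\in C$. Thus $x=tu_2$ with $t\ge0$, and $h(x)\le0$ forces $t=0$. So $0$ is Pareto maximal.

Let $L$ be a nonnegative multiplier at $0$, and take $x=tu_1$, $z=G(x)$ with small $t>0$. By (3.1) the first component of $F(x)+Lz$ is $0$. The others are $t(1+L_{i1})+o(t)>0$, which contradicts (2.1).

*Case (iii).* Since $F_1$ is not strictly concave, we can choose the origin and the basis so that $u_3\in C$. Put

$$G_1(x)=x_1-\sum_{j\ne1,3}x_j^2,\qquad G_2(x)=x_2-x_3^2,\qquad a(x)=x_1,\qquad g(x)=x_3,\qquad r=3 .$$

Slater's condition holds at $t(u_1+u_2)$ for small $t>0$. A feasible $x$ with $F_1(x)\ge0$ has $x_1\le0$, and the two constraints then force $x=0$. So $0$ is Pareto maximal.

By (3.1), a multiplier $L$ at $0$ has first row $(1,0)$. Take $x=tu_3$ and $z=G(x)=(0,-t^2)$ with small $t>0$. The first component of $F(x)+Lz$ is $0$, and the others are $t+o(t)>0$. This again contradicts (2.1). □

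**Remark 3.1.** The three classes in Theorem 3.1 are different. A nonzero concave quadratic form which is not negative definite satisfies the condition in (i), but not that in (ii). An affine function satisfies the condition in (ii), but not that in (iii). The negative squared distance to a Euclidean ball of positive radius satisfies none of them.

**Remark 3.2.** In the setting of Theorem 3.1, each departure from [1] is therefore forced. By (ii), signed multipliers are needed as soon as one objective is neither affine nor strictly concave. By (iii), for $d\ge3$, strict concavity cannot be relaxed without some restriction on the constraints. Necessity has been proved only for differentiable objectives and the componentwise order; we make no such claim for other objectives or cones.
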